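# INTEGRATE OR COUNT? A PAIR FORMULA FOR THE CANDIDATE-EXPOSURE ENVELOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The candidate-exposure envelope bounds the loss from trusting a critic's choice among $K$ sampled actions whose values are known only up to intervals. The main theorem on this envelope gives an integral formula, a factor-four comparison with fixed-vector regret, a quadratic algorithm, and equality for two actions. We give a simpler proof by grouping candidate sets according to two members: the selected action and its most optimistic rival. One count turns the envelope into a sum over pairs, from which all four claims can be read. The algorithm becomes a double loop over one array, with no endpoint sorting or piecewise integration. We also show that the factor four is optimal for every $K\ge2$.

## 1 INTRODUCTION

One way to extract a policy from an offline critic is to draw $K$ actions and execute the one that scores highest. When the true values are uncertain, this choice can miss a better candidate. Anonymous (2026) measures that risk in two ways. The *fixed-vector regret* lets an adversary choose values before the candidates are drawn. The *exposure envelope* lets the adversary choose afterwards. Theorem 2 of that paper, on which its exposure certificates rest, computes the envelope and shows that the two measures differ by at most a factor of four.

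The original proof is organized around loss thresholds. It computes the probability of exceeding each threshold and then designs a procedure for integrating the resulting step functions. These probabilities do not record which action causes the loss. The proof therefore returns to individual candidate sets for the factor four, and again for the two-action case.

We ask instead: *which members of a candidate set determine its worst loss?* Two suffice, and their joint distribution is explicit. Computing that distribution first gives the whole theorem from one short lemma. It also presents the envelope as the total weight of a directed graph, which leads to examples showing that four cannot be lowered.

We retain the theorem's full generality, including tied scores, tied endpoints, and intervals of length zero. The complete proof is in Appendices A.1 and A.2 and invokes no outside result.

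## 2 RELATED WORK

**Candidate-based policy extraction.** Ghasemipour et al. (2021) study the Bellman operator for best-of-$K$ selection, and Huang et al. (2025) analyze such selection under imperfect scores. The envelope and Theorem 1 below are due to Anonymous (2026), whose Appendix A.3 contains the only earlier proof we know. We keep two of its ideas: evaluating the worst case at interval endpoints, and choosing endpoints by coin flips. That proof also picks a strongest competitor, but does not compute its distribution. Appendix B.1 of the same paper gives the pair formula for $K=2$, and Appendix B.2 uses finite differences and running masses inside a moment tree. Our contribution is to obtain the pair formula directly for every $K$ and derive the theorem from it.

**Interval regret and sample maxima.** Worst-case regret under interval data is classically found by making the chosen option as bad as possible and its alternatives as good as possible (Yaman et al., 2001; Aissi et al., 2009). Taking differences of $K$th powers is the standard way to find the law of a discrete maximum (David & Nagaraja, 2003). Lemma 2 combines these two devices.

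**Directed cuts.** The coin-flip step is the familiar proof that a directed graph has a directed cut carrying a quarter of its weight. Alon et al. (2007) show that this constant cannot be improved even for acyclic graphs. Ai et al. (2023, Theorem 3.1) give a simple weighted example built from sliding windows. Our sharpness proof uses their graph and their counting argument. We add its realization by value intervals and the passage from two draws to any budget.

## 3 SETUP: WHAT DOES THE ENVELOPE MEASURE?

Number the supported actions $1,\dots,A$ by increasing critic score $q$, resolving ties by a fixed priority. Action $i$ has proposal probability $\beta_i>0$. Write $\beta(S)=\sum_{k\in S}\beta_k$ and $F_i=\beta_1+\dots+\beta_i$, with $F_0=0$.

Let $C$ be the set of actions seen in $K\ge1$ independent draws from $\beta$. The critic selects the *winner* $I=\max C$. For a value vector $v$ in the box $[l,u]=\prod_i[l_i,u_i]$, the loss and its mean are

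$$L(C,v)=\max_{a\in C}v_a-v_I\ \ge 0,\qquad \ell_K(v)=\mathbb E_C\,L(C,v).$$

The fixed-vector regret and the envelope are

$$R_K=\sup_{v\in[l,u]}\ell_K(v),\qquad \Gamma_K=\mathbb E_C\sup_{v\in[l,u]}L(C,v).$$

We write $x_+=\max\{x,0\}$. As in the original theorem, a $K$th power counts as one arithmetic operation.

## 4 WHICH TWO CANDIDATES DETERMINE THE LOSS?

**Theorem 1** (Candidate-exposure envelope; Anonymous, 2026, Theorem 2)**.** *For $t\ge0$, put $B_i(t)=\beta(\{j<i:u_j-l_i>t\})$ and*

$$H_i(t)=F_i^K-F_{i-1}^K-(F_i-B_i(t))^K+(F_{i-1}-B_i(t))^K.$$

*(a) $\Gamma_K=\sum_i\int_0^\infty H_i(t)\,dt$.*

*(b) $\Gamma_K/4\le R_K\le\Gamma_K$.*

*(c) The quantity in (a) can be computed exactly with $O(A^2+A\log A)$ operations and $O(A)$ space.*

*(d) If $A=2$, then $R_K=\Gamma_K=(u_1-l_2)_+(1-\beta_1^K-\beta_2^K)$.*

The proof uses a second order on actions. Write $k\prec j$ if $u_k<u_j$, or if $u_k=u_j$ and $k<j$. When $|C|\ge2$, the *rival* $J$ is the $\prec$-largest member of $C\setminus\{I\}$. Define

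$$\phi_i(x)=(x+\beta_i)^K-x^K,\qquad m_{ij}=\beta(\{k<i:k\prec j\}),$$

and, for $j<i$,

$$p_{ij}=\phi_i(m_{ij}+\beta_j)-\phi_i(m_{ij}),\qquad g_{ij}=(u_j-l_i)_+.$$

**Lemma 2** (Pair formula)**.** *For every $v\in[l,u]$,*

$$\sum_{j<i}p_{ij}g_{ij}\,\mathbf 1\{v_j=u_j,\ v_i=l_i\}\ \le\ \ell_K(v)\ \le\ \Gamma_K\ =\ \sum_{j<i}p_{ij}g_{ij}.\tag{1}$$

Here $p_{ij}$ is the probability that $i$ wins with rival $j$, and $g_{ij}$ is the worst loss on that event. Each part of Theorem 1 follows from a visible feature of (1). The $p_{ij}$ telescope, which gives (a). Random endpoints satisfy each indicator with probability at least $1/4$, which gives (b). The sum has $\binom A2$ terms, which gives (c). For $A=2$ it has one term, which gives (d).

**A numerical example.** Take $K=3$ and three equally likely actions with intervals $[0,4]$, $[1,3]$, $[2,5]$. The winner–rival pairs $(2,1),(3,1),(3,2)$ have probabilities $6/27,12/27,6/27$ and worst losses $3,2,1$. Thus $\Gamma_3=16/9$. The vector $(4,1,2)$ collects the first two terms and loses $14/9$. No vector collects all three, because action 2 would have to be low as a winner and high as a rival.

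**Two draws.** For $K=2$, the function $\phi_i$ is affine with slope $2\beta_i$. Hence $p_{ij}=2\beta_i\beta_j$, and (1) contains the two-draw formula that Anonymous (2026) proves separately.

## 5 CAN THE FACTOR FOUR BE LOWERED?

Draw an arc $j\to i$ of weight $p_{ij}g_{ij}$ for each $j<i$. The envelope is the total weight. A corner of the box collects the arcs from actions at their upper endpoints to actions at their lower endpoints, and these arcs form a directed cut. Graphs with no large directed cut therefore suggest hard instances. They settle the tightness of the constant, which Anonymous (2026) leaves undecided.

**Proposition 3** (Sharpness)**.** *For every $K\ge2$ and $\varepsilon>0$, some instance has $\Gamma_K>0$ and $R_K\le(1/4+\varepsilon)\Gamma_K$. Its intervals can be chosen as $[q_i-b,q_i+b]\subseteq[0,1]$ with a common radius $b$.*

The instance is a long row of equally spaced, overlapping intervals (Appendix A.3). Theorem 1 does not depend on this proposition.

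## 6 DISCUSSION AND SCOPE

The original proof is already elementary. The simplification is that one count now supports all four conclusions, so candidate sets are examined only once. Table 1 shows what changes. The largest saving is in (c), where the integration procedure disappears. The averaging in (b) is unchanged, and Proposition 3 shows that no other argument can give a better constant.

Table 1: How the two proofs reach each conclusion. Both use the worst-case endpoints of a single candidate set.

| Claim | Original proof | From the pair formula |
|---|---|---|
| (a) | Count threshold events and apply the tail-integral identity | Telescope and integrate an indicator |
| (b) | Choose a threat in each candidate set and average over endpoints | Average (1) over endpoints |
| (c) | Sort endpoints, filter for each winner, form suffix masses, and integrate between consecutive gaps | Add the terms, updating one array |
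| (d) | Analyze two-action candidate sets separately | Read off the only term |

Both results concern one state and a rectangular uncertainty set. We do not revisit the statistical or policy-replacement results of Anonymous (2026). Exactness in (c) refers to real arithmetic.

## AI USE STATEMENT

An AI system produced this text and its proofs. They have not been formally verified or refereed.

## REFERENCES

Jiangdong Ai, Stefanie Gerke, Gregory Gutin, Anders Yeo, and Yacong Zhou. Bounds on maximum weight directed cut. arXiv:2304.10202, 2023.

Hassene Aissi, Cristina Bazgan, and Daniel Vanderpooten. Min–max and min–max regret versions of combinatorial optimization problems: A survey. *European Journal of Operational Research*, 197(2):427–438, 2009.

Noga Alon, Béla Bollobás, András Gyárfás, Jenő Lehel, and Alex Scott. Maximum directed cuts in acyclic digraphs. *Journal of Graph Theory*, 55(1):1–13, 2007.

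Anonymous. Search or refresh? Candidate-exposure certificates for offline policy extraction. Submitted to ICLR 2027, 2026.

H. A. David and H. N. Nagaraja. *Order Statistics*. Wiley, third edition, 2003.

Seyed Kamyar Seyed Ghasemipour, Dale Schuurmans, and Shixiang Shane Gu. EMaQ: Expected-max Q-learning operator for simple yet effective offline and online RL. In *International Conference on Machine Learning*, pp. 3682–3691, 2021.

Audrey Huang, Adam Block, Qinghua Liu, Nan Jiang, Akshay Krishnamurthy, and Dylan J. Foster. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. In *International Conference on Machine Learning*, pp. 25075–25126, 2025.

Hande Yaman, Oya Ekin Karaşan, and Mustafa Ç. Pınar. The robust spanning tree problem with interval data. *Operations Research Letters*, 29(1):31–40, 2001.

## A COMPLETE PROOFS

### A.1 Proof of Lemma 2

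Since $\mathbb P\{C\subseteq S\}=\beta(S)^K$, every set $S$ not containing $i$ satisfies

$$\mathbb P\{i\in C\subseteq S\cup\{i\}\}=\phi_i(\beta(S)).$$

Let $j<i$. Apply this to $S=\{k<i:k\preceq j\}$ and to $S=\{k<i:k\prec j\}$. The two events are nested and their difference is $\{I=i,\ J=j\}$, which therefore has probability $p_{ij}$.

On this event, every candidate other than $i$ has value at most $u_j$. So $0\le L(C,v)\le g_{ij}$, and $L(C,v)=g_{ij}$ whenever $v_j=u_j$ and $v_i=l_i$. A set without a rival is a singleton and has zero loss. Taking expectations gives (1). ∎

### A.2 Proof of Theorem 1

**(a)** Fix $i$ and list the actions $j<i$ in increasing $\prec$ order. The list has total mass $F_{i-1}$, and $m_{ij}$ is the mass preceding $j$. The actions with $g_{ij}>t$ form a final segment of mass $B_i(t)$. Their probabilities therefore telescope:

$$\sum_{j=1}^{i-1}p_{ij}\mathbf 1\{g_{ij}>t\}=\phi_i(F_{i-1})-\phi_i(F_{i-1}-B_i(t))=H_i(t).$$

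Integrate over $t\ge0$, sum over $i$, and use (1).

**(b)** The upper bound is in (1). Set each $v_k$ to $l_k$ or $u_k$ by an independent fair coin. Every indicator in (1) has mean at least $1/4$, so $R_K\ge\mathbb E_v\,\ell_K(v)\ge\Gamma_K/4$.

**(c)** We have $m_{1j}=0$ and $m_{i+1,j}=m_{ij}+\beta_i\mathbf 1\{i\prec j\}$. Add the terms of (1) for $i=1,\dots,A$, storing only the current row $(m_{ij})_{j\le A}$. This takes $O(A^2)$ operations and $O(A)$ space, after $O(A\log A)$ operations to number the actions by score.

**(d)** The only term has $g_{21}=(u_1-l_2)_+$ and $p_{21}=\phi_2(\beta_1)-\phi_2(0)=1-\beta_1^K-\beta_2^K$. At $v=(u_1,l_2)$, the two ends of (1) agree. ∎

### A.3 Proof of Proposition 3

**Two draws.** Fix an integer $w\ge2$. Take $n=w^2$ equally likely actions with intervals $[i,i+w]$ and midpoint scores. By (1),

$$\Gamma_2=\frac2{n^2}\sum_{d=1}^{w-1}(n-d)(w-d)\ \ge\ \frac2{n^2}(n-w)\binom w2=\frac{(w-1)^2}{w^2}.\tag{2}$$

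The function $\ell_2(v)=2n^{-2}\sum_{j<i}(v_j-v_i)_+$ is convex, so it attains its maximum at a corner of the box. Let $S$ be the set of actions at their upper endpoints in that corner. A pair $j<i$ contributes only if $j\in S$ and $i\notin S$. Hence

$$R_2=\frac2{n^2}\sum_{j<i,\ j\in S,\ i\notin S}\bigl(w-(i-j)\bigr)_+.\tag{3}$$

We bound this sum as in Ai et al. (2023). Place the actions on a circle. Within each of the $n$ windows of $w$ consecutive actions, draw an arc from every member to every later member. For $1\le d<w$, this creates $w-d$ copies of the arc $j\to j+d\pmod n$. The sum in (3) is thus at most the number of arcs leaving $S$.

A window $W$ contributes $|W\cap S|\,|W\setminus S|\le w^2/4$ arcs between $S$ and its complement. Every vertex has equal in-degree and out-degree, so exactly half of all these crossing arcs leave $S$. Therefore

$$R_2\le\frac2{n^2}\cdot\frac{nw^2}8=\frac14.$$

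By (2), we can fix $w$ so large that $R_2/\Gamma_2\le1/4+\varepsilon/2$.

**Any budget.** Add an action $0$ with interval $[-w,0]$, midpoint score, and probability $1-\rho$, where $0<\rho<1$. Give each old action probability $\rho/n$. Primes denote quantities for this new instance.

Action $0$ lies below every old action in both score and value. Deleting it from a set that contains an old action therefore leaves the loss unchanged. Let $N\sim\operatorname{Bin}(K,\rho)$ count the draws of old actions. Given $N$, those draws are independent and uniform. The loss is zero when $N\le1$ and never exceeds $w$, so

$$R'_K\le\mathbb P\{N=2\}R_2+w\,\mathbb P\{N\ge3\},\qquad \Gamma'_K\ge\mathbb P\{N=2\}\Gamma_2>0.$$

As $\rho\to0$, the ratio $\mathbb P\{N\ge3\}/\mathbb P\{N=2\}$ tends to zero. Thus $R'_K/\Gamma'_K\le1/4+\varepsilon$ for small $\rho$.

All intervals have width $w$ and are centered at their scores. An increasing affine map places them in $[0,1]$ without changing the ratio. ∎
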